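\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\dist}{dist}

\title[Prokhorov's theorem fails for circulant matrices]{Prokhorov's theorem fails for the fluctuation of eigenvalues of random circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For each $k\ge3$ we construct a bounded symmetric i.i.d.\ input sequence in which any $k$ terms have an absolutely continuous sum, while the trace of $P(C_n)$ is singular for every size $n$ of the circulant matrix $C_n$. Here $P$ is any nonzero polynomial, without constant or linear term, whose exponents add up to less than $k$. Thus Prokhorov's condition does not give the central limit theorem in total variation for linear eigenvalue statistics. The bound is sharp apart from the case of equality. For standardized i.i.d.\ inputs with all moments finite and an absolutely continuous $k$-fold sum, that theorem holds for almost every $P$ whose exponents add up to more than $k$.
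\end{abstract}

\maketitle

\section{Introduction and main results}

If a matrix $A_n$ has eigenvalues $\lambda_1,\dots,\lambda_n$, then its linear statistic with a polynomial test function $P$ is
$$\sum_{j=1}^nP(\lambda_j)=\Tr P(A_n).$$
For many random matrices this quantity has Gaussian fluctuations. Chatterjee \cite{chatterjee} showed that the convergence often holds in total variation when the entries are smooth functions of Gaussian variables. Some regularity is needed, since discrete entries give a discrete trace. In this article we study how much is needed for circulant matrices.

Let $X_0,X_1,\dots$ be i.i.d.\ real random variables with law $\mu$, mean zero and variance one. The circulant matrix with input sequence $\{X_i/\sqrt n\}$ is
$$C_n=\frac1{\sqrt n}\big(X_{(j-i)\bmod n}\big)_{1\le i,j\le n}.$$
We are interested in the distance
$$D_n(P)=d_{TV}\left(\frac{\Tr P(C_n)-\E\Tr P(C_n)}{\sqrt{\var(\Tr P(C_n))}},\ N(0,1)\right).$$
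Adhikari and Saha proved that $D_n(P)\to0$ for monomials and Gaussian inputs \cite{AS17}, and then for polynomials without linear term and symmetric subgaussian inputs in the class $\mathcal L(c_1,c_2)$ \cite{AS18}. This class consists of the laws of $u(Z)$, where $Z$ is standard Gaussian, $|u'|\le c_1$ and $|u''|\le c_2$. Later results on convergence in distribution for circulant models can be found in \cite{MS1}, \cite{MS2} and \cite{JR}.

For sums of i.i.d.\ variables the exact requirement is known. By Prokhorov's theorem \cite{prokhorov}, $(X_1+\dots+X_n)/\sqrt n$ converges to $N(0,1)$ in total variation if and only if some convolution power $\mu^{*k}$ has a nonzero absolutely continuous component. We call this \emph{Prokhorov's condition}. It allows $\mu$ itself to be singular \cite{HZ}. The theorem has been extended to polynomials in independent variables by Nourdin and Poly \cite{NP}, Bally and Caramellino \cite{BC}, and Kosov and Zhukova \cite{KZ}. In all these extensions $\mu$ itself must have an absolutely continuous component. For sums one passes from $\mu^{*k}$ to $\mu$ by grouping the terms. This is not possible in higher degree, and we know of no earlier result deciding whether Prokhorov's condition suffices there. Our first result shows that it does not.

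\begin{definition}
As in \cite{AS18}, test functions have no constant or linear term. So we write $P(x)=\sum_{p\in S}a_px^p$, where $S\subset\{2,3,\dots\}$ is finite and nonempty and the $a_p$ are nonzero real numbers. The degree of $P$ is $d=\max S$, and its \emph{weight} is $w=\sum_{p\in S}p$.
\end{definition}

For example, $x^d$ has weight $d$, and $x^2+x^3+\dots+x^d$ has weight $d(d+1)/2-1$.

\begin{definition}
Let $\mathcal M_k$ be the set of symmetric probability measures $\mu$ on $[-2,2]$ with variance one such that $\mu^{*k}$ is absolutely continuous. We give it the metric
$$d_k(\mu,\nu)=d_{BL}(\mu,\nu)+\|\mu^{*k}-\nu^{*k}\|_1,$$
where $d_{BL}$ is the bounded Lipschitz distance and $\|\cdot\|_1$ is the total variation norm.
\end{definition}

\begin{theorem}\label{thm:example}
Let $k\ge3$. There is an input law $\mu\in\mathcal M_k$ such that, for every $n\ge1$, the law of $\Tr P(C_n)$ is singular with respect to Lebesgue measure, and hence $D_n(P)=1$, whenever
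\begin{enumerate}
\item[(i)] $P$ has weight less than $k$, or
\item[(ii)] $P$ has rational coefficients and degree less than $k$.
\end{enumerate}
These laws form a residual subset of the complete metric space $\mathcal M_k$.
\end{theorem}

In particular, there is a bounded symmetric input for which $X_0+X_1+X_2$ has a density and $\Tr C_n^2$ is singular for all $n$. Our second result shows that the two bounds in Theorem \ref{thm:example} are the right ones. It also shows that the density of $\mu^{*k}$ in such an example lies in no $L^q$ with $q>1$.

\begin{theorem}\label{thm:sharp}
Suppose $\mu$ has mean zero, variance one and finite moments of all orders, and $\mu^{*k}$ is absolutely continuous for some $k\ge1$. Then $D_n(P)\to0$ as $n\to\infty$
\begin{enumerate}
\item[(i)] for Lebesgue almost every $(a_p)\in\R^S$, if $\sum_{p\in S}p>k$;
\item[(ii)] for every $P$ of degree greater than $k$;
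\item[(iii)] for every $P$, if the density of $\mu^{*k}$ belongs to $L^q$ for some $q>1$.
\end{enumerate}
\end{theorem}

When $k$ lies strictly between the degree and the weight, the answer can depend on the arithmetic of the coefficients. Take $k=4$ and $S=\{2,3\}$, and note that $D_n(cP)=D_n(P)$ for $c\ne0$. The two theorems give the following.

\begin{corollary}
There is a bounded symmetric input law, satisfying Prokhorov's condition, for which $D_n(x^3+ax^2)=1$ for all $n$ and all rational $a$, while $D_n(x^3+ax^2)\to0$ for almost every real $a$.
\end{corollary}

\begin{remark}
We do not settle the borderline cases, namely weight equal to $k$ in part (i) and degree equal to $k$ in part (ii) of the two theorems. Note also that Theorem \ref{thm:sharp} asks for a density of $\mu^{*k}$, and not just for an absolutely continuous component.
\end{remark}

The usual way to make sums of products singular is to place $\mu$ very near the lattice $\Z/N$ for infinitely many $N$; see \cite[Example 1.13]{OSS}. But then every $\mu^{*k}$ is singular as well. The new idea here is to place the $i$-th entry near its own lattice $2^{i/n}\Z/N$. The indices in each term of a circulant trace add up to a multiple of $n$, so the irrational factors multiply to an integer and the trace stays near a lattice. In a sum of $k$ entries these factors remain, and Schmidt's theorem on simultaneous approximation makes the sum equidistributed. Our use of Baire's theorem, with a metric that controls a convolution power, follows K\"orner \cite{korner}.

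The main tool for Theorem \ref{thm:sharp} is the sum-product estimate of Orponen, de Saxc\'e and Shmerkin \cite{OSS}, which sharpens a theorem of Bourgain \cite{bourgain}. It cannot be applied directly to $\mu$, which may live on a set of Hausdorff dimension zero (Remark \ref{rem:dim}). We apply it to pieces of $\mu$ that change with the scale. We prove Theorem \ref{thm:example} in Section \ref{sec:example} and Theorem \ref{thm:sharp} in Section \ref{sec:sharp}.

\section{Proof of Theorem \ref{thm:example}}\label{sec:example}

We begin with notation. For $x=(x_0,\dots,x_{n-1})\in\R^n$ let
\begin{align*}
A_p&=\{(i_1,\dots,i_p)\in\{0,\dots,n-1\}^p\;:\;i_1+\dots+i_p\equiv0\ (\mathrm{mod}\ n)\},\\
Q_p(x)&=\sum_{A_p}x_{i_1}\cdots x_{i_p}.
\end{align*}
With $X=(X_0,\dots,X_{n-1})$, the trace formula of \cite{AS18} reads
\begin{equation}\label{eq:trace}
\Tr C_n^p=nQ_p(X/\sqrt n).
\end{equation}
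In this section $k\ge3$ is fixed. Constants may depend on $n$, on $P$ and on the fixed densities in use, but not on the large parameter $N$. Put
$$\theta=2^{1/n},\qquad \alpha_i=\frac{\sqrt n\,\theta^i}{N}\quad(0\le i<n),\qquad \delta=N^{-k+1/2},$$
and define the open sets
$$U_{n,N}=\{x\in\R^n:\dist(x_i,\alpha_i\Z)<\delta\text{ for all }i\},\qquad U_n^J=\bigcup_{j\ge J}U_{n,2^j}.$$
Let $\mathcal D$ be the set of even $C^\infty$ probability densities with compact support in $(-2,2)$, of any variance. We identify densities with measures and define $d_k$ for them by the same formula. The construction is contained in the next lemma.

\begin{lemma}\label{lem:dense}
Let $f\in\mathcal D$, $n,J\ge1$ and $\eta>0$. There is $g\in\mathcal D$ with $d_k(f,g)<\eta$ and $g^{\otimes n}(U_n^J)>1-\eta$.
\end{lemma}

We first deduce the theorem from it.

\begin{proof}[Proof of Theorem \ref{thm:example}]
The space $\mathcal M_k$ contains the uniform law on $[-\sqrt3,\sqrt3]$. A Cauchy sequence $(\mu_m)$ in it converges weakly to a symmetric law $\mu$ on $[-2,2]$ of variance one. The densities of $\mu_m^{*k}$ converge in $L^1$, and their limit must be $\mu^{*k}$. So $\mathcal M_k$ is complete.

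Let
$$O_{n,J}=\{\mu\in\mathcal M_k:\mu^{\otimes n}(U_n^J)>1-1/J\}.$$
This set is open by the portmanteau theorem. To see that it is dense, take $\mu\in\mathcal M_k$. Fix $\phi\in\mathcal D$ supported in $(-1,1)$, and let $X_0\sim\mu$ and $Z\sim\phi$ be independent. The law of $(1-\varepsilon)X_0+\varepsilon Z$ belongs to $\mathcal D$. It tends to $\mu$ in $d_k$ as $\varepsilon\to0$, because its $k$-th convolution power is a mollified dilate of the density of $\mu^{*k}$. Hence Lemma \ref{lem:dense} gives $g_m\in\mathcal D$ with $d_k(g_m,\mu)\to0$ and $g_m^{\otimes n}(U_n^J)\to1$. The variance of $g_m$ tends to one. We make it exactly one by mixing $g_m$ with a fixed element of $\mathcal D$ of variance $1/2$ or $2$. The weight of that element tends to zero, so both limits are preserved. Thus $O_{n,J}$ is dense.

By Baire's theorem $\bigcap_{n,J}O_{n,J}$ is a dense $G_\delta$ set. Take $\mu$ in it and fix $n$. The sets $U_n^J$ decrease in $J$, so almost surely $X\in U_{n,2^j}$ for infinitely many $j$.

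Let $x\in[-2,2]^n\cap U_{n,N}$, and choose $y_i=m_i\alpha_i$ with $m_i\in\Z$ and $|x_i-y_i|<\delta$. Then
\begin{equation}\label{eq:lattice}
nQ_p(y/\sqrt n)=\frac n{N^p}\sum_{A_p}2^{(i_1+\dots+i_p)/n}\,m_{i_1}\cdots m_{i_p}\ \in\ N^{-p}\Z,
\end{equation}
since every exponent of $2$ is a nonnegative integer. As $y\in[-3,3]^n$, the left side takes at most $CN^p$ values. Therefore $\sum_pa_pnQ_p(y/\sqrt n)$ takes at most $CN^w$ values. If the $a_p$ are rational with common denominator $b$, this sum lies in $(bN^d)^{-1}\Z$ and takes at most $CN^d$ values. In both cases (i) and (ii) there are at most $CN^{k-1}$ values.

Each $Q_p$ is Lipschitz on $[-3,3]^n$. So on the event $X\in U_{n,N}$ the trace of $P(C_n)$ lies in a deterministic union of intervals $E_N$ with
$$|E_N|\le CN^{k-1}\delta=CN^{-1/2}.$$
The set $\limsup_jE_{2^j}$ has Lebesgue measure zero and contains $\Tr P(C_n)$ almost surely.
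\end{proof}

To prove Lemma \ref{lem:dense} we move densities onto the lattices $\alpha_i\Z$. With $\phi$ as above, $f\in\mathcal D$ and $0\le i<n$, define
$$f^{i,N}(x)=c_N\sum_{m\in\Z}\alpha_if(m\alpha_i)\,\frac1\delta\,\phi\Big(\frac{x-m\alpha_i}{\delta}\Big),$$
where $c_N$ makes the integral one. By convergence of Riemann sums, $c_N\to1$ and $f^{i,N}\to f$ weakly. For large $N$ we have $f^{i,N}\in\mathcal D$. The next lemma shows that the change almost disappears in a $k$-fold convolution. It uses the following theorem of Schmidt.

\begin{result}[\cite{schmidt}]\label{res:schmidt}
Let $\beta_1,\dots,\beta_r$ be real algebraic numbers such that $1,\beta_1,\dots,\beta_r$ are linearly independent over $\mathbb Q$. For each $\varepsilon>0$ there is $c>0$ such that $\max_j\dist(q\beta_j,\Z)\ge c|q|^{-1/r-\varepsilon}$ for all integers $q\ne0$.
\end{result}

\begin{lemma}\label{lem:comb}
Let $f_1,\dots,f_k\in\mathcal D$, and let $i_1,\dots,i_k\in\{0,\dots,n-1\}$ be distinct. Then
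$$\big\|f_1^{i_1,N}*\dots*f_k^{i_k,N}-f_1*\dots*f_k\big\|_1\to0\qquad\text{as }N\to\infty.$$
\end{lemma}

\begin{proof}
In this proof $\widehat f(\xi)=\int e^{-2\pi\ii\xi x}f(x)\,dx$. Let $\Psi_N$ be the Fourier transform of the first convolution. Both convolutions are supported in $[-2k,2k]$, so it is enough to show that $\Psi_N\to\prod_j\widehat{f_j}$ in $L^2$. Poisson summation gives
$$\widehat{f^{i,N}}(\xi)=c_N\,\widehat\phi(\delta\xi)\sum_{q\in\Z}\widehat f(\xi-q/\alpha_i).$$
Hence, for every $K$ and all large $N$,
\begin{equation}\label{eq:poisson}
\big|\widehat{f^{i,N}}(\xi)\big|\le C_K(1+\delta|\xi|)^{-K}\big(1+\dist(\xi,\alpha_i^{-1}\Z)\big)^{-K}.
\end{equation}
Each factor of $\Psi_N$ is also at most one in modulus. We consider three ranges of $\xi$.

If $|\xi|\le N/(4\sqrt n)$, then $\dist(\xi,\alpha_i^{-1}\Z)=|\xi|$, because $\alpha_i^{-1}\ge N/(2\sqrt n)$. So $|\Psi_N(\xi)|\le C/(1+|\xi|)$. Since $\Psi_N\to\prod_j\widehat{f_j}$ pointwise, dominated convergence handles this range.

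If $|\xi|>N^{k-1/4}$, then $\delta|\xi|\ge|\xi|^{1/(4k-1)}$. So $|\Psi_N(\xi)|\le C/|\xi|$, and this range contributes $o(1)$.

Finally let $N/(4\sqrt n)<|\xi|\le N^{k-1/4}$. We claim that, for large $N$,
\begin{equation}\label{eq:far}
\max_{1\le j\le k}\dist(\xi,\alpha_{i_j}^{-1}\Z)\ge N^{1/(8k)}.
\end{equation}
Otherwise there are integers $q_j$ with $|\xi-q_j/\alpha_{i_j}|<N^{1/(8k)}$ for all $j$. Then
$$1\le|q_1|\le CN^{k-5/4},\qquad |q_1\theta^{i_j-i_1}-q_j|\le CN^{-1+1/(8k)}\quad(2\le j\le k).$$
The polynomial $x^n-2$ is irreducible, so $\theta^{i_1},\dots,\theta^{i_k}$ are linearly independent over $\mathbb Q$. We may therefore apply Result \ref{res:schmidt} to the $k-1$ numbers $\theta^{i_j-i_1}$, $j\ge2$. Note that $(k-5/4)/(k-1)<1-1/(4k)$. So for small $\varepsilon$ we get
$$\max_{2\le j\le k}|q_1\theta^{i_j-i_1}-q_j|\ge c|q_1|^{-1/(k-1)-\varepsilon}\ge c'N^{-1+1/(4k)}.$$
This is a contradiction for large $N$, and \eqref{eq:far} follows. By \eqref{eq:poisson}, $|\Psi_N|\le C_KN^{-K/(8k)}$ throughout the middle range. Taking $K$ large shows that it contributes $o(1)$.
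\end{proof}

The inputs must be identically distributed, so we cannot simply give $X_i$ the density $f^{i,N}$. Instead we write $f$ as a mixture of many labelled copies, and treat each possible list of labels at a separate scale.

\begin{proof}[Proof of Lemma \ref{lem:dense}]
Fix an integer $L\ge\max(n,k)$ with $(n^2+k^2)/L<\eta/3$. Call a family $(f_1,\dots,f_L)\in\mathcal D^L$ \emph{admissible} if
$$d_{BL}(f_\ell,f)<\eta/3\qquad\text{and}\qquad\|f_{\ell_1}*\dots*f_{\ell_k}-f^{*k}\|_1<\eta/3$$
for all labels $\ell$ and all distinct labels $\ell_1,\dots,\ell_k$. Call an ordered list $(\ell_0,\dots,\ell_{n-1})$ of distinct labels \emph{settled} if
$$(f_{\ell_0}\otimes\dots\otimes f_{\ell_{n-1}})(U_n^J)>1-\eta/2.$$
The family $(f,\dots,f)$ is admissible.

Suppose we have an admissible family and a list $(\ell_0,\dots,\ell_{n-1})$ that is not settled. For each $i$ replace $f_{\ell_i}$ by $f_{\ell_i}^{i,N}$, where $N=2^j$ and $j\ge J$ is large. Leave the other densities unchanged. The list is now settled, since its product measure is carried by $U_{n,N}$.

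As $N\to\infty$, each new density converges weakly to the old one. Since $U_n^J$ is open, all previously settled lists remain settled for large $N$. Moreover, each convolution over $k$ distinct labels converges in $L^1$ to its old value. If all $k$ factors were changed, this is Lemma \ref{lem:comb}. If not, we are convolving a weakly convergent sequence with a fixed element of $\mathcal D$. The result converges pointwise, and so in $L^1$ by Scheff\'e's lemma. Admissibility consists of finitely many strict inequalities, so it too is preserved for large $N$.

After finitely many steps we reach an admissible family in which every list is settled. Put $g=L^{-1}\sum_\ell f_\ell$. Among $r$ independent uniform labels, a repetition has probability at most $r^2/(2L)$. Therefore
$$d_k(f,g)\le\frac\eta3+\frac\eta3+\frac{k^2}L<\eta,\qquad g^{\otimes n}(U_n^J)\ge1-\frac\eta2-\frac{n^2}L>1-\eta.$$
This proves the lemma.
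\end{proof}

\begin{remark}
Relation \eqref{eq:lattice} holds term by term. So for the laws $\mu$ constructed above and $2\le d<k$, the part of $Q_d(X)$ with distinct indices is also singular. After normalization this part is a symmetric multilinear form with influences $O(1/n)$, and in Gaussian variables it has a density for large $n$. Hence, in every degree $d\ge2$, the total variation invariance principle \cite[Theorem 1.8]{NP} becomes false if its regularity assumption is replaced by Prokhorov's condition.
\end{remark}

\begin{remark}\label{rem:dim}
In the proof of Lemma \ref{lem:dense} one may instead change a single label at each step, using the lattice $\Z/N$ and the width $e^{-N}$ in place of $\alpha_i\Z$ and $\delta$. Every $k$-fold convolution then has an unchanged factor, so admissibility is preserved. The same category argument shows that a residual set of $\mu\in\mathcal M_k$ is carried by $\limsup_N\{x:\dist(x,\Z/N)<e^{-N}\}$. This set has Hausdorff dimension zero.
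\end{remark}

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

In this section $\mu$ is as in Theorem \ref{thm:sharp}, constants do not depend on $n$, and indices of inputs are read modulo $n$. We write $\widehat\nu(t)=\int e^{\ii tx}d\nu(x)$ and
$$F_n=\frac{\Tr P(C_n)-\E\Tr P(C_n)}{\sqrt n},\qquad\varphi_n(t)=\E e^{\ii tF_n}.$$
By \eqref{eq:trace}, $F_n$ differs from $\sum_pa_pn^{-(p-1)/2}Q_p(X)$ by a constant. Convergence in distribution is known.

\begin{result}[{\cite[Theorem 1 and its proof]{AS18}}]\label{res:clt}
For independent inputs with mean zero, variance one and uniformly bounded moments of each order, $F_n$ converges in distribution to $N(0,\sigma^2)$ and $\var(F_n)\to\sigma^2$, where $\sigma^2=\sum_pp!\,a_p^2$.
\end{result}

The variance in \cite{AS18} takes this form because $|A_p|=n^{p-1}$.

We need three lemmas. The first isolates independent pieces of $Q_p$. For $p\ge2$ and $m\ge1$ define the integers
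$$b_{l,j}=l(2m)^j\quad(1\le j<p),\qquad b_{l,p}=-\sum_{j<p}b_{l,j},\qquad 1\le l\le m.$$
They are distinct, and $|b_{l,j}|\le(2m)^p$. Since $\sum_jb_{l_j,j}=\sum_{j<p}(l_j-l_p)(2m)^j$, we have
\begin{equation}\label{eq:matching}
b_{l_1,1}+\dots+b_{l_p,p}=0\quad\text{if and only if}\quad l_1=\dots=l_p.
\end{equation}

\begin{lemma}\label{lem:weyl}
Let $L\ge1$ be an integer with $2p^2L(2m)^p\le n$. Let $Z\in\R^n$ have independent coordinates, and put $Y=Z-Z'$, where $Z'$ is an independent copy of $Z$. For every $u\in\R$ and every real polynomial $G$ on $\R^n$ of degree less than $p$,
$$\big|\E e^{\ii(uQ_p(Z)+G(Z))}\big|^{2^p}\le\prod_{l=1}^m\E e^{\ii p!uB_l},\qquad\text{where }B_l=\sum_{\substack{|r_1|,\dots,|r_p|<L\\r_1+\dots+r_p=0}}\ \prod_{j=1}^pY_{pLb_{l,j}+r_j}.$$
\end{lemma}

\begin{lemma}\label{lem:low}
For all $n$ and $t$ we have $|\varphi_n(t)|\le C\exp\big(-c\min(|t|,n)^{1/d^2}\big)$. If the density of $\mu^{*k}$ is in $L^q$ for some $q>1$, then also $|\varphi_n(t)|\le1/|t|$ for all large $n$ and $|t|\ge n^d$.
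\end{lemma}

Call a measure $\nu$ on $\R$ \emph{$(s,\tau,R)$-regular} if it has mass at most one and $\nu(I)\le R^\tau|I|^s$ for all intervals $I$ with $|I|\ge1/R$.

\begin{lemma}\label{lem:large}
Let $p\ge2$, $0<s<1$ and $\kappa>0$. There is $\tau>0$ with the following property. Let $M\ge1$, let $R\ge R_0(p,s,\kappa,M)$, and let $\nu_1,\dots,\nu_p$ be $(s,\tau,R)$-regular measures on $[-M,M]$. Put
$$h(\xi)=\int e^{\ii\xi(x_1-x_1')\cdots(x_p-x_p')}\prod_{j=1}^pd\nu_j(x_j)\,d\nu_j(x_j'),$$
and $\Lambda=\{\xi\in[-R,R]:h(\xi)>R^{-\tau}\}$. Then $0\le h\le1$, and
\begin{enumerate}
\item[(a)] if $ps<1$, then $|\Lambda|\le R^{1-ps+\kappa}$;
\item[(b)] if $ps>1$, then $\Lambda\subset[-R^\kappa,R^\kappa]$.
\end{enumerate}
The same holds for every smaller positive $\tau$.
\end{lemma}

We prove the theorem now and the lemmas afterwards.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\lambda$ be the law of $F_n$ and let $\gamma=N(0,\sigma^2)$. Since $\var(F_n)\to\sigma^2$, it suffices to prove $d_{TV}(\lambda,\gamma)\to0$. If $\lambda-\gamma=\zeta_1+\zeta_2$, with $\zeta_1$ a signed measure and $\zeta_2\in L^2$, then for each $T>0$
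\begin{equation}\label{eq:tv}
d_{TV}(\lambda,\gamma)=\sup_B\,(\gamma-\lambda)(B)\le\gamma(\R\setminus[-T,T])+\|\zeta_1\|_1+\sqrt{2T}\,\|\zeta_2\|_2.
\end{equation}
Result \ref{res:clt}, Lemma \ref{lem:low} and dominated convergence give
\begin{equation}\label{eq:lowL2}
\int_{|t|\le\exp(2\log^2n)}\big|\varphi_n(t)-e^{-\sigma^2t^2/2}\big|^2dt\to0.
\end{equation}
In case (iii), the second part of Lemma \ref{lem:low} extends \eqref{eq:lowL2} to the whole line, and \eqref{eq:tv} with $\zeta_1=0$ finishes the proof.

We treat (i) and (ii) together. In case (i) we may assume $d\le k$, since otherwise (ii) applies.

\medskip\noindent\emph{Step 1: parameters.}
Let $r=|S|$. In case (i) fix $s\in(1/w,1/k)$, so that $ps<1$ for all $p\in S$. Then fix $\kappa>0$ and $\rho\in(1,3/2)$ such that $k\rho s<1$ and
$$\beta:=ws-1-r(\kappa+1-1/\rho)>0.$$
In case (ii) fix $s\in(1/d,1/k)$, $\kappa=1/2$, and $\rho\in(1,3/2)$ with $k\rho s<1$.

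Take $\tau$ as in Lemma \ref{lem:large}, valid for all $p\in S$. Choose positive integers $\ell$ and $m$ with
$$\rho^{-\ell}\le\tau,\qquad\tau\big(m-k(\ell+1)\big)\ge2^dw.$$
For each $p\in S$ form the $mp$ indices $pb_{l,j}$ that appear in Lemma \ref{lem:weyl} with $L=1$, and let $V$ be the set of all these indices. It is a fixed finite set, so its elements are distinct modulo $n$ for large $n$. Last, fix an integer $M\ge1$. None of the earlier choices depends on $M$. From now on $n$ is large in terms of all these parameters.

\medskip\noindent\emph{Step 2: few inputs are concentrated at any one scale.}
Put $R_j=\exp(\rho^j)$. Let $H_j$ be the union of the intervals $[z/R_j,(z+1)/R_j)$, $z\in\Z$, whose $\mu$-measure exceeds $R_{j+1}^{-s}$. There are at most $R_j^{\rho s}$ of them. So the $k$-fold sumset $H_j+\dots+H_j$ has Lebesgue measure at most $kR_j^{k\rho s-1}$, which is summable in $j$. As $\mu^{*k}$ is absolutely continuous,
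$$\varepsilon_i:=\mu^{*k}\Big(\bigcup_{j\ge i}(H_j+\dots+H_j)\Big)\to0\qquad\text{as }i\to\infty.$$
Let $J=J(n)$ be the least $j$ with $R_j\ge\exp(\log^2n)$. For $j\ge J$, let $\Omega_j$ be the event that $|X_v|\le M$ for all $v\in V$ and that, for each $i$ with $J-\ell\le i\le j$, fewer than $k$ of the variables $X_v$, $v\in V$, lie in $H_i$. These events decrease to an event $\Omega_\infty$. If $k$ of the variables lie in $H_i$, then their sum lies in $H_i+\dots+H_i$. Hence
\begin{equation}\label{eq:bad}
\Prob(\Omega_\infty^c)\le|V|M^{-2}+|V|^k\varepsilon_{J-\ell}.
\end{equation}
Let $\lambda_j(B)=\Prob(\{F_n\in B\}\cap\Omega_j)$ for $J\le j\le\infty$, and set
$$e_{n,j}=\int_{R_j\le|t|\le2R_{j+1}}|\widehat{\lambda_j}(t)|^2dt.$$
In Steps 3 and 4 we show that
\begin{equation}\label{eq:high}
\sum_{j\ge J(n)}e_{n,j}^{1/2}\to0\qquad\text{as }n\to\infty.
\end{equation}
This will hold for the given $P$ in case (ii), and for almost every $a\in[-M,M]^S$ in case (i).

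\medskip\noindent\emph{Step 3: splitting into product events.}
Fix $j\ge J$ and write $R=R_{j+1}$. Partition $\Omega_j$ according to the values of $\one_{H_i}(X_v)$ for $v\in V$ and $J-\ell\le i\le j$. There are at most $2^{|V|j}\le(\log R)^C$ cells. Each cell has the form $\Gamma=\bigcap_{v\in V}\{X_v\in E_v\}$. Fix a cell of positive probability, and let $\nu_v$ be the restriction of $\mu$ to $E_v$.

Call $v$ \emph{good} if $E_v$ is disjoint from $H_{j-\ell},\dots,H_j$. Fewer than $k(\ell+1)$ indices are not good. We check that $\nu_v$ is $(s,\tau,R)$-regular when $v$ is good. If $1/R_{i+1}\le|I|\le1/R_i$ with $j-\ell\le i\le j$, then
$$\nu_v(I)\le2R_{i+1}^{-s}\le2|I|^s.$$
If $|I|\ge1/R_{j-\ell}$, then $\nu_v(I)\le1\le R_{j-\ell}|I|^s\le R^\tau|I|^s$.

For $\xi\in\R^S$ put
$$\Phi(\xi)=\E\Big[\one_\Gamma\exp\Big(\ii\sum_{p\in S}\xi_pQ_p(X)\Big)\Big].$$
Let $h_{p,l}$ be the function $h$ of Lemma \ref{lem:large} for the measures $\nu_v$ with $v=pb_{l,1},\dots,pb_{l,p}$. Suppose that $\xi_q=0$ for all $q>p$. The inputs are independent given $\Gamma$, so Lemma \ref{lem:weyl} with $L=1$ yields
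$$|\Phi(\xi)|^{2^p}\le\prod_{l=1}^mh_{p,l}(p!\,\xi_p).$$
Here the normalizing factors of the conditional laws are absorbed by the bound $\Prob(\Gamma)^{2^p}\le\prod_{v\in V}\nu_v(\R)^2$.

For at least $m-k(\ell+1)$ values of $l$, all $p$ indices are good. Let $\Lambda_p$ be the set of $x$ with $|x|\le R/d!$ such that $h_{p,l}(p!\,x)>R^{-\tau}$ for one of these $l$. By the choice of $m$,
\begin{equation}\label{eq:minor}
|\Phi(\xi)|\le R^{-w}\qquad\text{if }|\xi_p|\le R/d!,\ \ \xi_p\notin\Lambda_p,\ \text{ and }\xi_q=0\text{ for all }q>p.
\end{equation}

\medskip\noindent\emph{Step 4: proof of \eqref{eq:high}.}
Put $\xi_p(t)=ta_pn^{-(p-1)/2}$. Then $|\widehat{\lambda_j}(t)|$ is at most the sum of $|\Phi(\xi(t))|$ over the cells. Throughout this step $R^{1/\rho}\le|t|\le2R$. Note that $n=R^{o(1)}$, uniformly in $j\ge J$.

In case (ii) we have $R^{1/2}<|\xi_d(t)|\le R/d!$ for large $n$. So $\xi_d(t)\notin\Lambda_d$, by Lemma \ref{lem:large}(b). Now \eqref{eq:minor} gives $e_{n,j}\le C(\log R)^CR^{1-2w}\le R^{-1}$, and \eqref{eq:high} follows.

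In case (i) we average over the coefficients, as in Kaufman's proof of the projection theorem \cite{kaufman}. The cells and the functions $\Phi$ do not depend on the coefficients. Write $S=\{p_1<\dots<p_r\}$ and $W(x)=(1-d!|x|/R)_+$. Put $\Theta_0=\Prob(\Gamma)^2$ and
$$\Theta_i=\int_{\R^i}|\Phi(x_1,\dots,x_i,0,\dots,0)|^2\,W(x_1)\cdots W(x_i)\,dx,\qquad1\le i\le r.$$
Let $X'$ be an independent copy of $X$, with corresponding event $\Gamma'$, and let $\Delta_i=Q_{p_i}(X)-Q_{p_i}(X')$. For fixed $x_i$, the integral of $|\Phi|^2W(x_1)\cdots W(x_{i-1})$ over the first $i-1$ variables equals
$$\E\Big[\one_\Gamma\one_{\Gamma'}\,e^{\ii x_i\Delta_i}\,\widehat W(\Delta_1)\cdots\widehat W(\Delta_{i-1})\Big].$$
Since $\widehat W\ge0$, this is at most $\Theta_{i-1}$. We use this bound for $x_i\in\Lambda_{p_i}$, and \eqref{eq:minor} for the other $x_i$. With Lemma \ref{lem:large}(a) we obtain
$$\Theta_i\le|\Lambda_{p_i}|\,\Theta_{i-1}+R^{i-2w}\le mR^{1-p_is+\kappa}\,\Theta_{i-1}+1.$$
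Consequently $\Theta_r\le CR^{r-ws+r\kappa}$. This is where the weight enters.

For $a\in[-M,M]^S$ and large $n$ we have $W(\xi_p(t))\ge1/2$ for every $p$. Changing variables from $a$ to $\xi(t)$ gives
$$\int_{[-M,M]^S}|\Phi(\xi(t))|^2da\le2^rn^w|t|^{-r}\Theta_r\le Cn^wR^{-1-\beta}.$$
Integrating in $t$ and summing over the cells, we get
$$\int_{[-M,M]^S}e_{n,j}\,da\le C(\log R)^Cn^wR^{-\beta}\le R_{j+1}^{-\beta/2}$$
for all $n\ge n_0$ and $j\ge J(n)$. By the Cauchy--Schwarz inequality,
$$\int_{[-M,M]^S}\ \sum_{n\ge n_0}\ \sum_{j\ge J(n)}e_{n,j}^{1/2}\,da\le C\sum_{n\ge n_0}\exp\Big(-\frac\beta4\log^2n\Big)<\infty.$$
So \eqref{eq:high} holds for almost every $a\in[-M,M]^S$. Hence, for almost every $a\in\R^S$, it holds for all sufficiently large integers $M$.

\medskip\noindent\emph{Step 5: summing over the scales.}
Take a smooth even function $\psi$ with $\one_{[-1,1]}\le\psi\le\one_{[-2,2]}$. Define $K_j$ by $\widehat{K_j}(t)=\psi(t/R_j)$, so that $\|K_j\|_1$ does not depend on $j$. Put
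\begin{align*}
\zeta_1&=(\lambda-\lambda_\infty)+K_J*(\lambda_J-\lambda)+\sum_{j\ge J}K_{j+1}*(\lambda_{j+1}-\lambda_j),\\
\zeta_2&=(K_J*\lambda-\gamma)+\sum_{j\ge J}(K_{j+1}-K_j)*\lambda_j.
\end{align*}
We have $\|\lambda_{j+1}-\lambda_j\|_1=\Prob(\Omega_j\setminus\Omega_{j+1})$, and these events are disjoint. Hence $\|\zeta_1\|_1\le C\Prob(\Omega_\infty^c)$, where $C$ depends only on $\psi$. By Plancherel's theorem, \eqref{eq:lowL2} and \eqref{eq:high}, the series in $\zeta_2$ converges in $L^2$ for large $n$, and $\|\zeta_2\|_2\to0$.

The two series together telescope, and $\psi(t/R_j)\widehat{\lambda_j}(t)\to\widehat{\lambda_\infty}(t)$ as $j\to\infty$. So $\zeta_1+\zeta_2=\lambda-\gamma$. From \eqref{eq:tv} and \eqref{eq:bad},
$$\limsup_{n\to\infty}d_{TV}(\lambda,\gamma)\le\gamma(\R\setminus[-T,T])+C|V|M^{-2}.$$
Letting $T\to\infty$ and $M\to\infty$ proves the theorem.
\end{proof}

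We turn to the lemmas. The first is Weyl differencing, in the spirit of G\"otze's symmetrization inequality \cite{gotze}.

\begin{proof}[Proof of Lemma \ref{lem:weyl}]
Let $\mathcal I_j=\{pLb_{l,j}+z:1\le l\le m,\ z\in\Z,\ |z|<L\}$ for $1\le j\le p$. All the listed integers are distinct and have absolute value less than $n/p$. So they are distinct modulo $n$, and a sum of $p$ of them is divisible by $n$ only if it is zero.

For a real function $H$, conditioning on the variables outside $\mathcal I_1$ and applying the Cauchy--Schwarz inequality gives $|\E e^{\ii H}|^2\le\E e^{\ii(H-H')}$. Here $H'$ is obtained by replacing $Z_i$ with $Z_i'$ for $i\in\mathcal I_1$. Start from $H=uQ_p(Z)+G(Z)$ and repeat this for $\mathcal I_1,\dots,\mathcal I_p$. Every monomial that has no variable from some $\mathcal I_j$ cancels, and so $G$ disappears. Each remaining monomial has exactly one variable from each $\mathcal I_j$ and occurs $p!$ times in $Q_p$. Therefore
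$$|\E e^{\ii H}|^{2^p}\le\E\exp\Big(\ii p!u\sum_{\substack{i_1\in\mathcal I_1,\dots,i_p\in\mathcal I_p\\i_1+\dots+i_p=0}}Y_{i_1}\cdots Y_{i_p}\Big).$$
Write $i_j=pLb_{l_j,j}+r_j$. Since $|r_1+\dots+r_p|<pL$, the constraint forces $\sum_jb_{l_j,j}=0$ and $\sum_jr_j=0$. By \eqref{eq:matching} the inner sum equals $B_1+\dots+B_m$. These terms use disjoint sets of variables, so they are independent.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:low}]
We may assume $|t|\ge1$. Put $u=d!\,|a_dt|\,n^{-(d-1)/2}$. Lemma \ref{lem:weyl}, with $Z=X$ and $p=d$, gives
\begin{equation}\label{eq:power}
|\varphi_n(t)|^{2^d}\le(\E\cos uB_1)^m\qquad\text{whenever }2d^2L(2m)^d\le n.
\end{equation}
This is trivially true for $m=0$ as well. The monomials of $B_1$ are orthogonal, so $v_L:=\E B_1^2$ is comparable to $L^{d-1}$.

Let $K=\max\{3,\E Y_1^4/(\E Y_1^2)^2\}$. For every linear form in the $Y_i$, the fourth moment is at most $K$ times the square of the second moment. Applying this to the $d$ groups of variables in turn, with Minkowski's inequality, gives $\E B_1^4\le K^dv_L^2$. Since $\cos x\le1-x^2/2+x^4/24$,
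$$\E\cos uB_1\le1-u^2v_L/4\qquad\text{if }u^2v_L\le K^{-d}.$$

Suppose first that $u^2v_1\le K^{-d}$. Take the largest $L$ with $u^2v_L\le K^{-d}$. Then $u^2v_L\ge c$ and $L\le Cn|t|^{-2/(d-1)}$. So $\E\cos uB_1\le1-c/4$, and \eqref{eq:power} applies with some $m\ge c'|t|^{2/(d(d-1))}-1$.

Suppose next that $u^2v_1>K^{-d}$. Take $L=1$, which allows $m\ge cn^{1/d}-1$. Now $\E\cos uB_1$ equals
$$h_0(u):=\E|\widehat\mu(uY_2\cdots Y_d)|^2.$$
The law $\mu$ has no atoms, and $\widehat\mu$ vanishes at infinity, because $\mu^{*k}$ has a density. So $h_0$ is continuous, is less than one for $u>0$, and tends to zero at infinity. Hence $h_0(u)\le1-c$ in the present range. The two cases together prove the first assertion.

Now let the density of $\mu^{*k}$ be in $L^q$ with $q>1$. By the Hausdorff--Young inequality, $\widehat\mu\in L^b$ for some finite $b\ge2$. Esseen's concentration inequality and H\"older's inequality give, for every interval $I$,
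$$\mu(I)\le C|I|\int_{|\xi|\le1/|I|}|\widehat\mu(\xi)|\,d\xi\le C|I|^{1/b}.$$
The law of $Y_i$ obeys the same bound. As $\widehat\mu$ is $1$-Lipschitz and lies in $L^b$, for $0<\varepsilon\le1$ the set $\{|\widehat\mu|>\varepsilon\}$ is covered by $C\varepsilon^{-b-1}$ unit intervals. For $u\ge1$ we have $\Prob(|Y_3\cdots Y_d|<u^{-1/2})\le Cu^{-1/(2db)}$, where an empty product is one. Conditioning on $Y_3,\dots,Y_d$, we find
$$h_0(u)\le\varepsilon^2+Cu^{-1/(2db)}+C\varepsilon^{-b-1}u^{-1/(2b)}.$$
With $\varepsilon=u^{-1/(4b(b+1))}$, this gives $h_0(u)\le u^{-c}$ for large $u$. If $n$ is large and $|t|\ge n^d$, then $u\ge|t|^{1/2}$. So \eqref{eq:power}, with $L=1$ and a fixed $m\ge2^{d+1}/c$, gives $|\varphi_n(t)|\le1/|t|$.
\end{proof}

For the last lemma, let $I_s^\delta(\nu)=\iint|x-y|^{-s}d\nu_\delta(x)\,d\nu_\delta(y)$, where $\nu_\delta$ is $\nu$ smoothed by a fixed bump function at scale $\delta$.

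\begin{result}[{\cite[Theorem 1.5]{OSS}}]\label{res:oss}
Let $q\ge2$ and $s_1,\dots,s_q\in(0,1]$ with $s_1+\dots+s_q>1$. There are $\delta_0,\varepsilon_0>0$ such that the following holds for $0<\delta\le\delta_0$. If $\nu_1,\dots,\nu_q$ are probability measures on $[-1,1]$ with $I_{s_j}^\delta(\nu_j)\le\delta^{-\varepsilon_0}$ for all $j$, then
$$\Big|\int e^{-2\pi\ii\xi x_1\cdots x_q}\,d\nu_1(x_1)\cdots d\nu_q(x_q)\Big|\le|\xi|^{-\varepsilon_0}\qquad\text{for }\delta^{-1}\le|\xi|\le2\delta^{-1}.$$
\end{result}

\begin{proof}[Proof of Lemma \ref{lem:large}]
We first restate Result \ref{res:oss} for exponents $s_j<1$. Let $\varepsilon=\varepsilon_0/3$ and let $T$ be large in terms of $M$ and the $s_j$. If $\omega_j$ is an $(s_j,\varepsilon,T)$-regular measure on $[-2M,2M]$ for each $j$, then
\begin{equation}\label{eq:oss}
\Big|\int e^{\pm\ii Tx_1\cdots x_q}\,d\omega_1(x_1)\cdots d\omega_q(x_q)\Big|\le T^{-\varepsilon}.
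\end{equation}
This is trivial if some $\omega_j$ has mass at most $T^{-\varepsilon}$. Otherwise normalize the measures, rescale them to $[-1,1]$, and put $\delta=2\pi/(T(2M)^q)$. The $j$-th new measure gives mass at most $C_MT^{2\varepsilon}|I|^{s_j}$ to each interval with $|I|\ge\delta$. Summing over dyadic distances, its energy $I_{s_j}^\delta$ is at most $C_M'T^{2\varepsilon}\log T\le\delta^{-\varepsilon_0}$. So Result \ref{res:oss} gives \eqref{eq:oss}. Note that $\varepsilon$ does not depend on $M$.

Integrating first in $x_1$ and $x_1'$ shows that $0\le h\le1$. Let $\omega_j$ be the image of $\nu_j\otimes\nu_j$ under $(x,x')\mapsto x-x'$. It is again $(s,\tau,R)$-regular. We have $h=\widehat\omega$, where $\omega$ is the image of $\omega_1\otimes\dots\otimes\omega_p$ under multiplication.

For (b), take $\varepsilon$ for the $p$ exponents $s,\dots,s$, and let $\tau\le\kappa\varepsilon$. If $T=|\xi|\in[R^\kappa,R]$, then each $\omega_j$ is $(s,\varepsilon,T)$-regular. So $h(\xi)\le T^{-\varepsilon}\le R^{-\tau}$ by \eqref{eq:oss}.

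For (a), we may assume $\kappa<ps$. Put $s'=1-ps+\kappa/2\in(0,1)$. Take $\varepsilon$ for the $p+1$ exponents $s,\dots,s,s'$, whose sum exceeds one, and let $\tau\le\kappa\varepsilon/6$. Suppose that $|\Lambda|>R^{s'+\kappa/2}$. Choose an interval $I_0\subset[-R,R]$ that maximizes $|\Lambda\cap I_0|/|I_0|^{s'}$. It exists because this ratio is continuous in the endpoints and tends to zero with the length. Then
$$|I_0|^{1-s'}\ge\frac{|\Lambda\cap I_0|}{|I_0|^{s'}}\ge\frac{|\Lambda|}{(2R)^{s'}}\ge\frac12R^{\kappa/2}.$$
So $T:=|I_0|/2$ lies in $[R^{\kappa/3},R]$ for large $R$, and each $\omega_j$ is $(s,\varepsilon,T)$-regular.

Let $\xi$ and $\xi'$ be independent and uniform on $\Lambda\cap I_0$, and put $y=(\xi-\xi')/T\in[-2,2]$. By the maximality of $I_0$, we have $\Prob(y\in I)\le(T|I|/|I_0|)^{s'}\le|I|^{s'}$ for every interval $I$. We use the Cauchy--Schwarz inequality, and then \eqref{eq:oss} for $\omega_1,\dots,\omega_p$ and the law of $y$. This gives
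$$R^{-2\tau}<(\E h(\xi))^2\le\int|\E e^{\ii\xi z}|^2d\omega(z)=\E h(Ty)\le T^{-\varepsilon}\le R^{-\kappa\varepsilon/3}\le R^{-2\tau}.$$
The contradiction proves (a).
\end{proof}

\end{document}
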